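# Ergodicity For Explicit Approximations Of SDEs: Polynomial Vector Fields And Linear Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract**

The polynomial vector fields for which the Euler–Maruyama method is ergodic at small time-steps are identified, for dissipative SDEs with non-degenerate additive noise in any dimension. They are the *linear cascades*: in suitable linear co-ordinates, each block of variables obeys an affine equation whose coefficients are polynomials in the preceding blocks. For a cascade and a small time-step, the method converges in total variation to a unique invariant measure, which tends weakly to that of the SDE as the time-step vanishes. For every other drift in the class, and all but finitely many time-steps, the method tends to infinity almost surely and doubly exponentially fast. Its moments at a fixed time also diverge under refinement. For small time-steps, the explosion persists if the Euler step for the drift is replaced by any consistent polynomial map of bounded degree.

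The main tool is an exact formula for the almost sure explosion rate of an arbitrary polynomial map perturbed by non-degenerate Gaussian noise. Rates are computed for polynomial gradient systems and Langevin equations. A separate argument shows that, for small time-steps, the rate for the Lorenz equations with noise in the first two components is the golden ratio.

**Key Words:** Ergodicity, Stochastic Differential Equations, Euler–Maruyama Method, Dissipative and Gradient Systems, Langevin Equation, Additive Noise, Degree Growth.

## 1 Introduction

Our aim is to decide which nonlinearities an explicit method can tolerate over an infinite time interval. We consider

$$dx=Y(x)\,dt+\Sigma\,dW,\qquad x\in\mathbb R^d,\tag{1.1}$$

with $Y$ polynomial, and its Euler–Maruyama approximation with time-step $h$,

$$X_{n+1}=X_n+hY(X_n)+\Sigma\Delta W_n.\tag{1.2}$$

Mattingly, Stuart and Higham [14] show that (1.2) inherits ergodicity for a class of globally Lipschitz problems, and that it is transient for $Y(x)=-x^3$. From experiments on Langevin, Lorenz and gradient problems, they conjecture that the method eventually blows up for any time-step [14, section 9]. This suggests asking where the boundary between the two behaviours lies.

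It does not lie at superlinear growth. The fields

$$\big(-x,\;-(1+x^2)y\big)\qquad\text{and}\qquad\big(-(1+y^2)x,\;-(1+x^2)y\big)\tag{1.3}$$

are both cubic and dissipative. We shall see that, for invertible $\Sigma$ and small $h$, the method is ergodic for the first and explodes almost surely for the second. For dissipative polynomial $Y$ and invertible $\Sigma$ we give the complete answer. The method is ergodic for small $h$ if $Y$ is a linear cascade (Theorem 4.1). Otherwise it explodes for all but finitely many $h$ (Theorem 3.3).

There is a substantial literature on instability. Transience in one dimension appears in [16, 14], and in [8] for polynomial time series. Divergence of moments at a fixed time is proved in [11] for scalar SDEs, and in [1, 13] for reaction–diffusion equations. Almost sure escape is obtained in [6] when $\|Y(x)\|/\|x\|\to\infty$. These arguments use scalar structure, or a superlinear lower bound valid in every direction. No such bound holds for the fields (1.3), or for the Lorenz equations. In general the nonlinear terms may cancel on an algebraic set, and one must exclude the possibility that the iterates follow this set to infinity. Our central observation, Lemma A.1, is that in the presence of non-degenerate noise such cancellation reduces a degree by at most a factor $d$, however many steps are taken.

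Section 2 states the resulting formula for the explosion rate, which is proved in the Appendix. Sections 3 and 4 contain the two halves of the classification. Section 5 treats gradient systems and the Langevin equation, and section 6 the Lorenz equations with degenerate noise. In particular we confirm the conjecture of [14] for its two polynomial test problems. We do not obtain a classification for general degenerate noise, nor a rate of convergence for cascades.

## 2 The Rate of Explosion

Let $f:\mathbb R^d\to\mathbb R^d$ be a polynomial map of degree at most $K$, where $K\ge1$. Consider the chain

$$X_n=f(X_{n-1})+\xi_n,\tag{2.1}$$

where the $\xi_n$ are i.i.d. centred Gaussian vectors with invertible covariance. Replacing the noise by indeterminates $a=(a_1,a_2,\dots)$, $a_i\in\mathbb R^d$, define

$$\Phi_0(x;a)=x,\qquad \Phi_n(x;a)=f\big(\Phi_{n-1}(x;a)+a_n\big).$$

For a subspace $U$, let $D_n(U)$ be the degree in $u\in U$ of the polynomial $\Phi_n(x+u;a)$; it is zero if there is no dependence on $u$. Write $D_n(e)=D_n(\mathbb Re)$ and $D_n=D_n(\mathbb R^d)$. Clearly

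$$D_n(U)=\max_{e\in U}D_n(e),\quad D_n(U+U')\le D_n(U)+D_n(U'),\quad D_{n+1}(U)\le KD_n(U).\tag{2.2}$$

We call $U$ *invariant* if $Df(x)U\subseteq U$ for all $x$, or equivalently if $f(x+u)-f(x)\in U$ for all $x$ and all $u\in U$. Then $f$ induces a polynomial map $\bar f$ on the quotient $\mathbb R^d/U$, which we identify with $U^\perp$. The projection of (2.1) is a chain of the same type. A non-zero invariant subspace is *minimal* if it contains no smaller one. Set $\kappa=d(dK)^{d-1}$.

**Lemma 2.1** *Let $U$ be invariant and $n\ge1$.*

*(i) The limit $\lambda(U)=\lim_kD_k(U)^{1/k}$ exists, and $\lambda(U)^n\le D_n(U)$.*

*(ii) Writing $\lambda(f)=\lambda(\mathbb R^d)$, we have $\lambda(f)=\max\{\lambda(U),\lambda(\bar f)\}$.*

*(iii) If $U$ is the smallest invariant subspace containing $e$, then $D_n(U)\le\kappa D_n(e)$.*

*(iv) If $U$ is minimal, then $D_n(U)\le d\kappa\,\lambda(U)^n$.*

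The number $\lambda(f)$ is a version, with translations inserted, of the dynamical degree [3, 17]. Parts (i) and (ii) mirror known facts about that quantity; see [9] for (ii). Parts (iii) and (iv) rely on the translations.

**Theorem 2.2** *For every polynomial map $f$ and every $X_0$, the chain (2.1) satisfies, almost surely,*

$$\lim_{n\to\infty}\frac1n\log\log(3+\|X_n\|)=\log\max\{1,\lambda(f)\}.$$

## 3 Dissipative Problems

We use the dissipativity condition of [14, section 4].

**Condition 3.1** *The field $Y$ is polynomial, $\Sigma\in\mathbb R^{d\times d}$ is invertible, and there are $\alpha,\beta>0$ such that $\langle Y(x),x\rangle\le\alpha-\beta\|x\|^2$ for all $x$.*

Under this condition the law of the solution of (1.1) converges to a unique invariant measure $\pi$ [14]. We call $Y$ a *linear cascade* if there are linear co-ordinates $x=(x^1,\dots,x^r)$, with $x^j\in\mathbb R^{d_j}$, in which

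$$Y^j(x)=A_j(x^1,\dots,x^{j-1})\,x^j+b_j(x^1,\dots,x^{j-1}),\qquad 1\le j\le r.\tag{3.1}$$

Here $A_j$ and $b_j$ are polynomial, and constant when $j=1$. Block triangular changes of variable preserve this form, so the co-ordinates may be taken orthonormal.

The negative result applies to the family of methods

$$X_{n+1}=H_h(X_n)+\Sigma\Delta W_n.\tag{3.2}$$

**Condition 3.2** *The maps $H_h$ are polynomial, of degree at most $K$, and $(H_h-\mathrm{id})/h\to Y$ coefficientwise as $h\to0$.*

This includes (1.2), and any consistent explicit Runge–Kutta step for the drift followed by addition of the noise.

**Theorem 3.3** *Let Conditions 3.1 and 3.2 hold, and suppose that $Y$ is not a linear cascade. Then $\lambda(H_h)>1$ for all sufficiently small $h$. Hence, for every $X_0$, the method (3.2) satisfies*

$$\lim_{n\to\infty}\frac1n\log\log\|X_n\|=\log\lambda(H_h)>0\quad\text{almost surely}.$$

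*For the Euler–Maruyama method there is $\lambda_0>1$ such that $\lambda(H_h)\ge\lambda_0$ for all but finitely many $h>0$.*

**Proof** We show, by induction on $d$, that $Y$ is a cascade if $\lambda(H_{h_i})\le1$ along a sequence $h_i\to0$. The case $d=0$ is empty.

Choose a minimal invariant subspace $U_i$ for $H_{h_i}$. Along a subsequence, $U_i=O_iU$ for a fixed $U\neq\{0\}$ and orthogonal matrices $O_i\to I$. Conjugation by $O_i$ preserves $\lambda$ and Condition 3.2, so we may assume that $U_i=U$. Since $(DH_{h_i}-I)/h_i\to DY$, the subspace $U$ is also invariant for $Y$.

By Lemma 2.1(ii) and (iv), the iterates $H_{h_i}^n=\Phi_n(\cdot\,;0)$ have degree at most $d\kappa$ along $U$, for all $n$ and $i$. Let $\psi_t$ be the flow of $\dot x=Y(x)$. Condition 3.1 gives

$$\|\psi_t(x)\|^2\le\|x\|^2+2\alpha t,\qquad t\ge0.\tag{3.3}$$

By the convergence of consistent one-step methods, $H_{h_i}^{\lfloor t/h_i\rfloor}\to\psi_t$ pointwise. Thus $u\mapsto\psi_t(x+u)$ is a pointwise limit of polynomials on $U$ of degree at most $d\kappa$, and is itself a polynomial. By (3.3) it is affine. Differentiating at $t=0$ shows that $u\mapsto Y(x+u)$ is affine. In co-ordinates $(v,u)\in U^\perp\times U$ we therefore have

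$$Y(v,u)=\big(\bar Y(v),\;A(v)u+b(v)\big).$$

Now $\langle\bar Y(v),v\rangle=\langle Y(v,0),(v,0)\rangle$, so $\bar Y$ is dissipative. The maps $\bar H_{h_i}$ are consistent with $\bar Y$, and $\lambda(\bar H_{h_i})\le1$ by Lemma 2.1(ii). By induction $\bar Y$ is a cascade, and hence so is $Y$. This proves the first assertion, and Theorem 2.2 gives the second.

For $H_h=\mathrm{id}+hY$, the invariant subspaces are those of $Y$, whatever the value of $h>0$. Fix a maximal chain $\{0\}=U_0\subset\dots\subset U_s=\mathbb R^d$ of them, so that $U_j/U_{j-1}$ is minimal in $\mathbb R^d/U_{j-1}$. By Lemma 2.1(ii),

$$\lambda(H_h)=\max_j\lambda(U_j/U_{j-1}).$$

At some value of $h$ this exceeds one, so $D_l(U_j/U_{j-1})\ge2d\kappa$ for some $j$ and $l$. The coefficients of $\Phi_l$ are polynomials in $h$, so the same inequality holds for all but finitely many $h$. For those $h$, Lemma 2.1(iv) gives $\lambda(H_h)\ge2^{1/l}$. □

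We deduce that the finite-time divergence found in [11] occurs for all these fields. As in [11], a rare initial excursion is outweighed by the growth which follows it.

**Corollary 3.4** *Let Condition 3.1 hold and suppose that $Y$ is not a linear cascade. Fix $X_0$ and $T,p>0$, and apply (1.2) with $h=T/N$. Then $\mathbb E\|X_N\|^p\to\infty$ as $N\to\infty$.*

**Proof** We use the notation of the Appendix, with $f=\mathrm{id}+hY$ and $Z_n=f(X_{n-1})$. Fix $k$ with $\lambda_0^k>5d\kappa$, and let $q=K^k$.

For each small $h$, (A.3) and Lemma A.2 provide a number $R\ge1$, and an orthogonal projection $\Pi\ne0$ with invariant kernel, with the following property. The coefficient vector of $a\mapsto\Pi\Phi_k(z;a)$ has norm at least $\|\Pi z\|^4$ whenever $\|\Pi z\|\ge R$. By the Tarski–Seidenberg theorem, the infimum of such $R$ is a semialgebraic function of $h$. It is therefore less than $h^{-c}$ for small $h$ and some constant $c$ [4, Chapter 2]. We take $c\ge q$.

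The noise has size $\sqrt h$, so (A.4) gives, for $\|\Pi z\|\ge h^{-c}$,

$$\mathbb P\big(\|\Pi\Phi_k(z;\xi)\|\le\|\Pi z\|^2\big)\le C\big(h^{-q/2}\|\Pi z\|^{-2}\big)^{1/q}\le C\|\Pi z\|^{-1/q},$$

with $C$ independent of $h$. Summing these probabilities shows that, for small $h$, once $\|\Pi Z_m\|\ge h^{-c}$ we have $\|Z_{m+jk}\|\ge\exp(2^j)$ for all $j\ge0$, with probability at least $1/2$.

Choose $m\in\{2,\dots,k+1\}$ such that $k$ divides $N-m$, and set $\rho=h^{-2c}$. The linear part of $x\mapsto\Pi f(\rho x)$ has norm at least $\rho/2$. By equivalence of norms on polynomials of degree at most $K$, we have $\|\Pi f(\rho x)\|\ge c_1\rho$ on a subset of the unit ball of measure at least $c_1$, where $c_1>0$ is independent of $h$. With probability at least $1/2$, $X_{m-2}$ lies in a fixed ball. Hence the density of $X_{m-1}$ is at least $\exp(-h^{-c_2})$ on the ball of radius $\rho$, for some $c_2$. It follows that

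$$\mathbb E\|Z_N\|^p\ge\tfrac12c_1\exp\big(p\,2^{(N-m)/k}-(N/T)^{c_2}\big)\to\infty.$$

Since $X_N-Z_N=\Sigma\Delta W_{N-1}$, the result follows. □

**Example** For a cascade, some non-trivial linear combination of the components of $Y$ is affine. So $Y$ is not a cascade if the nonlinear parts of its components are linearly independent. This applies to the second field in (1.3). It also applies to the Lorenz-96 field

$$Y_i=(x_{i+1}-x_{i-2})x_{i-1}-x_i+c,\qquad i\in\mathbb Z/d\mathbb Z,\quad d\ge4,$$

since $x_{i-2}x_{i-1}$ occurs only in $Y_i$. Both fields are dissipative. □

**Remark** For a single map, $\lambda(f)=1$ does not force the form (3.1). Let $w=y+x^2$ and $f(x,y)=(w/2,\;x/2-w^2/4)$. In the co-ordinates $(x,w)$, both $f$ and all translations are affine, so $D_n\le4$. Yet $f$ is nonlinear and has no invariant line. The limit $h\to0$ and the bound (3.3) are what exclude such maps above. □

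## 4 Linear Cascades

We now prove the converse.

**Theorem 4.1** *Let Condition 3.1 hold and let $Y$ be a linear cascade. For all sufficiently small $h$, the method (1.2) has a unique invariant probability measure $\pi^h$, and the law of $X_n$ converges to $\pi^h$ in total variation for every $X_0$. Furthermore $\pi^h\to\pi$ weakly as $h\to0$.*

Each block solves a linear recursion with random coefficients, as in [5]. The difficulty is that the matrices $I+hA_j$ may be strongly expanding during excursions of the earlier blocks, and that this effect compounds along the cascade. We control it by comparison with a system of queues.

Group the steps into epochs of length $J=\lceil1/h\rceil$, and define

$$y_j(m)=\|X^j_{mJ}\|,\qquad B_m=\max_{0\le n\le J}\big\|\Sigma\big(W((mJ+n)h)-W(mJh)\big)\big\|,$$

$$s_j(m)=2+B_m+\sum_{i<j}y_i(m).$$

The $B_m$ are i.i.d., with Gaussian tails uniformly in $h\le1/2$.

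**Lemma 4.2** *There is $L\ge1$ such that, for all $h\le1/2$ and all $j,m$:*

*(a) $1+y_j(m+1)\le(1+y_j(m))\,s_j(m)^{h^{-L}}$;*

*(b) if $s_j(m)^L\le1/h$, then $y_j(m+1)\le e^{-\beta/2}y_j(m)+s_j(m)^L$.*

Call a family $\zeta=\zeta_h$ of non-negative integer random variables *rare* if $\mathbb E\zeta^p=O(h^l)$ as $h\to0$, for all $p,l\ge1$.

**Lemma 4.3** *Let $q_0(m)$, $m\ge0$, be i.i.d. and rare. Let $M$ be a positive integer bounded by a power of $1/h$. For $1\le j\le r$ set $q_j(0)=0$ and*

$$q_j(m+1)=(q_j(m)-1)^++M\sum_{i=0}^{j-1}q_i(m).\tag{4.1}$$

*If $\tau_j$ is the first $m\ge1$ with $q_1(m)=\dots=q_j(m)=0$, then $\tau_r-1$ is rare.*

**Proof (Theorem 4.1)** Choose thresholds $R_j=h^{-(2L)^{j-r}}$ for $0\le j\le r$, so that $R_j=R_{j-1}^{2L}$ and $R_r=1/h$. Define

$$Q_0(m)=\big\lceil\log^+(B_m/R_0)\big\rceil,\qquad Q_j(m)=\Big\lceil\frac4\beta\log^+\frac{y_j(m)}{R_j}\Big\rceil.$$

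The variables $Q_0(m)$ are i.i.d. and rare. Let $S=\sum_{i=0}^{j-1}Q_i(m)$.

If $S=0$, then $s_j(m)\le(j+2)R_{j-1}$. For small $h$ this gives

$$s_j(m)^L\le(e^{-\beta/4}-e^{-\beta/2})R_j\le1/h.$$

Lemma 4.2(b) then yields $y_j(m+1)\le e^{-\beta/4}\max\{y_j(m),R_j\}$, and so $Q_j(m+1)\le(Q_j(m)-1)^+$.

If $S\ge1$, then $\log s_j(m)\le CS/h$, and we use Lemma 4.2(a). In both cases, for small $h$,

$$Q_j(m+1)\le(Q_j(m)-1)^++MS,\qquad M=\lceil h^{-L-2}\rceil.\tag{4.2}$$

Take $X_0=0$ and $q_0=Q_0$. By monotonicity, $Q_j\le q_j$ for all $j$. By Lemma 4.3, for small $h$ the origin is a positive recurrent, aperiodic state of the chain $(q_1,\dots,q_r)$. The laws of this chain are therefore tight, and its probability of being at the origin tends to $1/\mathbb E\tau_r=1-O(h)$.

Hence the laws of $X_{mJ}$ are tight. The Krylov–Bogoliubov argument gives an invariant measure for the $J$-step chain, and averaging over $J$ steps gives one, $\pi^h$, for (1.2). All transition probabilities of (1.2) are equivalent to Lebesgue measure. By Doob's theorem [12], $\pi^h$ is unique and attracts every initial point in total variation. In particular

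$$\pi^h(G_h)\ge1-O(h),\qquad G_h=\{x:\|x^j\|\le R_j\text{ for all }j\}.$$

We next show that $\pi^h$ is tight as $h\to0$. Let $X_0$ have law $\pi^h$, and set $m_0=\lceil(\log h)^2\rceil$. With probability tending to one, $X_0\in G_h$ and $B_m\le R_0$ for all $m<rm_0$. On this event, (4.2) shows that all the $Q_j(m)$ vanish for $m<rm_0$, so Lemma 4.2(b) applies throughout. Thus $y_j(rm_0)\le\hat y_j(rm_0)$, where $\hat y_j(0)=1/h$ and

$$\hat y_j(m+1)=e^{-\beta/2}\hat y_j(m)+\Big(2+B_m+\sum_{i<j}\hat y_i(m)\Big)^L.$$

The factor $e^{-\beta m_0/2}$ decays faster than any power of $h$. Induction on $j$ therefore shows that each moment of $\hat y_j(m)$ is bounded by a power of $1/h$ for all $m$, and by a constant for $m\ge jm_0$. Since $X_{rm_0J}$ has law $\pi^h$, tightness follows.

Finally, let $g$ be bounded and Lipschitz. Stopping on exit from a large ball and using convergence in the Lipschitz case, we have $\mathbb E^xg(X_J)\to\mathbb E^xg(x(1))$ uniformly for $x$ in compact sets. Every weak limit point of $\pi^h$ is thus invariant for the time-one chain of (1.1), and so equals $\pi$. □

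It remains to prove the two lemmas.

**Proof (Lemma 4.2)** Apply Condition 3.1 at $(x^1,\dots,x^{j-1},tz,0,\dots,0)$ and let $t\to\infty$. This gives $\langle A_jz,z\rangle\le-\beta\|z\|^2$ for all values of the arguments of $A_j$. Hence

$$\|I+hA_j\|\le e^{-\beta h/2}\quad\text{whenever}\quad h\|A_j\|^2\le\beta.\tag{4.3}$$

Take $m=0$. We prove by induction on $j$ that there is $L_j$ such that, for $0\le n\le J$,

$$1+\|X^j_n\|\le(1+y_j)s_j^{h^{-L_j}},$$

$$\|X^j_n\|\le e^{-\beta nh/2}y_j+s_j^{L_j}\quad\text{if }s_j^{L_j}\le1/h.$$

Since $s_j\ge2$ and $h\le1/2$, constants can be absorbed into exponents. Let $v$ be the maximum of $\|(X_n^1,\dots,X_n^{j-1})\|$ over $0\le n\le J$.

The first inductive bound gives $2+v\le s_j^{h^{-L'}}$ for some $L'$. From (1.2),

$$1+\|X^j_{n+1}\|\le C(2+v)^{\deg Y}s_j\,(1+\|X^j_n\|).$$

Iterating at most $J\le2/h$ times proves the first bound for $j$.

Now suppose that $s_j^{L_j}\le1/h$, with $L_j$ large. The second inductive bound gives $v\le s_j^{L'}$, and hence $\|A_j\|+\|b_j\|\le s_j^{L''}$ throughout the epoch, with $L',L''$ independent of $L_j$. So (4.3) applies if $L_j$ is large enough. Let $\Gamma_n$ be the $j$th block of $\Sigma W(nh)$. Then $e_n=X_n^j-\Gamma_n$ satisfies

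$$e_{n+1}=(I+hA_j)e_n+h(A_j\Gamma_n+b_j).$$

Thus $\|e_n\|\le e^{-\beta nh/2}y_j+2s_j^{L''}(1+B_0)$, which proves the second bound. Take $L=\max_jL_j$. □

**Proof (Lemma 4.3)** Set $\tau_0=1$ and $I_j=\sum_{m<\tau_j}\sum_{i=0}^jq_i(m)$. Since $\tau_j-1\le I_j$, it suffices to show that each $I_j$ is rare. This holds for $I_0=q_0(0)$. Suppose that it holds for $I_{j-1}$.

The returns of $(q_1,\dots,q_{j-1})$ to the origin divide time into i.i.d. cycles; for $j=1$ each cycle is a single step. In the $k$th cycle, queue $j$ receives an input $\zeta_k$ distributed as $MI_{j-1}$, and hence rare. The cycle has length at most $1+\zeta_k$. Put

$$S_k=\zeta_1+\dots+\zeta_k,\qquad\nu=\min\{k\ge1:S_k<k\}.$$

The value $w_k$ of $q_j$ at the end of cycle $k$ satisfies $w_k\le(w_{k-1}-1)^++\zeta_k$, with $w_0=0$. If $w_1,\dots,w_k$ are all positive, then $1\le w_k\le S_k-(k-1)$, so $S_k\ge k$. Hence $w_k=0$ for some $k\le\nu$. It follows that $\tau_j\le\nu+S_\nu\le2\nu-1$, and that $q_j\le S_\nu\le\nu-1$ up to time $\tau_j$. Therefore

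$$I_j\le S_\nu+(2\nu-1)(\nu-1)\le4(\nu-1)^2.$$

For small $h$ we have $\mathbb E\zeta_1\le1/2$. The Marcinkiewicz–Zygmund inequality then gives, for all $k,p\ge1$,

$$\mathbb P(\nu>k)\le(2/k)^{2p}\,\mathbb E|S_k-\mathbb ES_k|^{2p}\le C_pk^{-p}\,\mathbb E\zeta_1^{2p}.$$

Thus $\nu-1$ is rare, and so is $I_j$. □

**Example** The first field in (1.3) is a dissipative cascade. So is the chain $Y_1=-x_1$, $Y_j=-(1+x_{j-1}^2)x_j$, of any length. These fields do not even satisfy a one-sided Lipschitz condition. □

## 5 Gradient Systems and the Langevin Equation

For these problems the rate can be computed, and no restriction on $h$ or on the sign of the potential is needed. The Langevin equation, with $q,p\in\mathbb R^d$, is

$$dq=p\,dt,\qquad dp=-\gamma p\,dt-\nabla F(q)\,dt+\sigma\,dW.$$

**Theorem 5.1** *Let $F$ be a polynomial of degree $l\ge3$ on $\mathbb R^d$. For every $h>0$ and every initial point, the Euler–Maruyama method satisfies, almost surely:*

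*(i) $n^{-1}\log\log\|X_n\|\to\log(l-1)$, for $Y=-\nabla F$ and invertible $\Sigma$;*

*(ii) $n^{-1}\log\log\|X_n\|\to\frac12\log(l-1)$, for the Langevin equation with invertible $\sigma$.*

**Proof** Suppose that $f$ has degree $K\ge2$, and that its leading homogeneous part maps some $e\neq0$ to a non-zero multiple of $e$. Then $f^n(te)$ has degree $K^n$ in $t$, so $\lambda(f)=K$.

Let $F_l$ be the leading part of $F$, and let $e$ maximize $|F_l|$ on the unit sphere. Then $\nabla F_l(e)=lF_l(e)e\ne0$. Part (i) now follows from Theorem 2.2.

For (ii), the numerical positions satisfy

$$q_{n+2}=(2-\gamma h)q_{n+1}-(1-\gamma h)q_n-h^2\nabla F(q_n)+\eta_n,\qquad\eta_n=h\sigma\Delta W_n.$$

Hence

$$(q_{n+2},q_{n+3})=f(q_n,q_{n+1})+\big(\eta_n,\;(2-\gamma h)\eta_n+\eta_{n+1}\big),$$

where $f$ has degree $l-1$ and the noise is non-degenerate. The leading part of $f$ maps $(0,e)$ to $(0,-h^2\nabla F_l(e))$, so $\lambda(f)=l-1$. The pair $(q_n,q_{n+1})$ is an invertible linear function of $X_n$. Apply Theorem 2.2 along even and along odd times. □

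## 6 The Lorenz Equations

Consider the degenerately forced system of [14, (4.3)], with $\sigma>0$ and $r,b\in\mathbb R$:

$$dx=\sigma(y-x)\,dt+dW_1,\qquad dy=(rx-y-xz)\,dt+dW_2,\qquad dz=(xy-bz)\,dt.$$

Theorem 2.2 does not apply, but the degrees can be followed directly. The limit $G$ below is modelled on the Green function of a polynomial automorphism [2].

**Theorem 6.1** *Let $0<h<1/(1+\sigma)$ and $\phi=(1+\sqrt5)/2$. For every $X_0$, the Euler–Maruyama approximation $X_n=(x_n,y_n,z_n)$ satisfies, almost surely,*

$$0<\liminf_{n\to\infty}\phi^{-n}\log\|X_n\|\le\limsup_{n\to\infty}\phi^{-n}\log\|X_n\|<\infty.$$

**Proof** Let $u_n=\log(2+|x_n|)$ and $w_n=\log(2+\|X_n\|)$. The first equation is linear, and both quadratic terms contain $x$. Hence

$$u_{n+1}\le w_n+\epsilon_n,\qquad w_{n+1}\le u_n+w_n+\epsilon_n,\qquad\epsilon_n=C+\log(1+\|\Delta W_n\|).$$

Thus $V_n=w_n+u_n/\phi$ satisfies $V_{n+1}\le\phi V_n+2\epsilon_n$. Since $\sum\phi^{-n}\epsilon_n<\infty$, the sequence $\phi^{-n}V_n$ converges almost surely to a finite limit $G$. As $w_n\le V_n\le2w_n$, it suffices to prove that $G>0$. This event is shift invariant. By Lévy's zero–one law, it is enough to bound its probability below uniformly in $X_0$.

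The event $|x_1|\ge1$ has probability at least some $p_1>0$, whatever $X_0$ is. On this event, condition on all the noise except the second component of $\Delta W_0$. Then $y_1$ is Gaussian with variance $h$, and each $X_n$ is a polynomial in $y_1$. Direct calculation shows that $(x_3,y_3,z_3)$ have degrees $(1,2,2)$, with leading coefficients

$$h\sigma(2-h-h\sigma),\qquad-h^3\sigma x_1,\qquad h^2\sigma(1-h).$$

Let $d_2=1$, $d_3=2$ and $d_{n+1}=d_n+d_{n-1}$. By induction, the degrees at time $n\ge3$ are $(d_{n-1},d_n,d_n)$, and the leading coefficients evolve by

$$(c^x,c^y,c^z)\mapsto(h\sigma c^y,\;-hc^xc^z,\;hc^xc^y).$$

Put $A=1/(h^2\sigma)\ge1$. The inequalities

$$|c^x|\ge h\sigma Ac^{d_{n-1}},\qquad|c^y|,|c^z|\ge Ac^{d_n}$$

hold at $n=3$ for some $c=c(h,\sigma)>0$, and are preserved by the recursion.

Pólya's inequality [15] states that a monic real polynomial of degree $k$ has modulus at most $\rho^k$ on a set of measure at most $4\rho$. So $|y_n|\le e^{d_n}$ only for $y_1$ in a set of measure at most $4e/c$. A Gaussian variable of variance $h$ avoids any such set with probability at least some $p_2>0$, whatever its mean.

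Hence $\mathbb P(|y_n|>e^{d_n})\ge p_1p_2$ for all $n\ge3$. With at least this probability the event occurs for infinitely many $n$. Since $d_n/\phi^n$ has a positive limit, $\mathbb P(G>0)\ge p_1p_2$. □

## A Appendix: Proof of Theorem 2.2

Step 1 bounds the cancellation which can occur along a curve, and proves Lemma 2.1. Step 2 converts this bound into an inequality valid at every large point, and then into growth of the chain.

**STEP 1** For $n\ge1$, the polynomial $\Phi_n(x;a)$ depends on $x$ and $a_1$ only through $x+a_1$. This has the following consequence.

**Lemma A.1** *Let $x(t)=\sum_jc_jt^j$ be a polynomial curve in $\mathbb R^d$, and let $n\ge1$. The degree $\delta$ in $t$ of $\Phi_n(x(t);a)$ satisfies*

$$\delta\ge\frac jd\,D_n(c_j)\qquad\text{for every }j\ge1.$$

**Proof** We may assume that $c_0=0$ and $c_j\ne0$. Let $r_1>\dots>r_m\ge1$ be the indices $r$ for which $c_r$ is not in the span of $\{c_s:s>r\}$. The vectors $e_i=c_{r_i}$ are linearly independent, so $m\le d$. Also $x(t)=\sum_ip_i(t)e_i$, with $p_i$ monic of degree $r_i$.

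Consider the sum of $m$ copies of the curve, and set

$$P(t_1,\dots,t_m;a)=\Phi_n\big(x(t_1)+\dots+x(t_m);a\big).$$

All but one of the summands can be absorbed into $a_1$. Hence $P$ has degree at most $\delta$ in each $t_l$, and total degree at most $m\delta$ in $(t_1,\dots,t_m)$.

On the other hand, $P$ is obtained from $Q(z;a)=\Phi_n(\sum_iz_ie_i;a)$ by the substitution $z_i=\sum_lp_i(t_l)$. The leading forms of these expressions are the power sums $\sum_lt_l^{r_i}$. They are algebraically independent, because their Jacobian $\det(r_it_l^{r_i-1})$ is a non-zero polynomial. So the total degree of $P$ equals the weighted degree of $Q$, where $z_i$ has weight $r_i$.

Let $U$ be the span of those $e_i$ with $r_i\ge j$; it contains $c_j$. The degree of $Q$ in the corresponding variables is $D_n(U)$, since $a_1$ supplies an arbitrary base point. The weighted degree of $Q$ is therefore at least $jD_n(U)\ge jD_n(c_j)$. Thus $m\delta\ge jD_n(c_j)$. □

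**Proof (Lemma 2.1)** (i) For $u\in U$, the increment $\Phi_k(x+u;a)-\Phi_k(x;a)$ lies in $U$ and has degree at most $D_k(U)$ in $u$. Hence $D_{k+l}(U)\le D_k(U)D_l(U)$, and Fekete's lemma applies.

(ii) Let $\bar D_n$ denote the degrees for $\bar f$. Since $D_n\ge\max\{D_n(U),\bar D_n\}$, only the upper bound needs proof.

Write $f(v,u)=(\bar f(v),g(v,u))$ on $U^\perp\times U$, and $a_i=(a_i',a_i'')$. The $U$-component $u_n$ of $\Phi_n((v,u_0);a)$ is generated by

$$u_i=g(v_i,u_{i-1}+a_i''),\qquad v_i=\bar\Phi_{i-1}(v;a')+a_i'.$$

As $a'$ varies, the $v_i$ take arbitrary values. Regard them as independent variables. Then $u_n$ has degree $D_n(U)$ in $u_0$. It has degree at most $KD_{n-i}(U)$ in $v_i$, which enters only through $u_i$. Substituting for the $v_i$ gives

$$D_n\le\bar D_n+D_n(U)+K\sum_{i=1}^nD_{n-i}(U)\bar D_{i-1},$$

and the claim follows.

(iii) Apply Lemma A.1, with $j=1$, to the curve $f(y+te)$. With (2.2) this gives

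$$D_n(Df(y)e)\le dD_{n+1}(e)\le dKD_n(e).$$

The space $U$ has a basis of vectors $Df(y_l)\cdots Df(y_1)e$ with $0\le l\le d-1$. Now use the subadditivity in (2.2).

(iv) Suppose that $j=D_n(U)\ge1$. Choose $e\in U$, a point $y$ and numerical values of $a$ such that the curve $t\mapsto\Phi_n(y+te;a)$ has degree $j$. By invariance its leading coefficient $c_j$ lies in $U$. By minimality, $U$ is the smallest invariant subspace containing $c_j$. Lemma A.1 and part (iii) give, for $l\ge1$,

$$D_{n+l}(U)\ge\frac jd\,D_l(c_j)\ge\frac{D_n(U)D_l(U)}{d\kappa}.$$

Hence $D_{mn}(U)\ge d\kappa\,(D_n(U)/d\kappa)^m$. Take $m$th roots and let $m\to\infty$. □

**STEP 2** Let $\mathcal N_k(z)$ be the Euclidean norm of the coefficient vector of the polynomial $a\mapsto\Phi_k(z;a)$. This is a variant of Hörmander's weight $\tilde P$ [10, section 10.1].

**Lemma A.2** *Let $k,\theta$ be positive integers such that $D_k(e)>d\theta$ for all $e\ne0$. Then $\mathcal N_k(z)\ge\|z\|^\theta$ for all sufficiently large $\|z\|$.*

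**Proof** Otherwise the semialgebraic set $\{z:\mathcal N_k(z)^2<\|z\|^{2\theta}\}$ is unbounded. Apply the analytic curve selection lemma [4] after the inversion $z\mapsto z/\|z\|^2$. It shows that the set contains, for large $t$, a convergent Laurent series

$$z(t)=\sum_{-\infty<j\le\rho}c_jt^j,\qquad\rho\ge1,\quad c_\rho\ne0.$$

Let $x(t)$ be the sum of the terms with $j\ge1$. The polynomials $\Phi_k(x(t);\cdot)$ and $\Phi_k(z(t);\cdot)$ differ by a bounded translation of $a_1$. Therefore

$$\mathcal N_k(x(t))\le C\mathcal N_k(z(t))=O(t^{\rho\theta}).$$

So $\Phi_k(x(t);a)$ has degree at most $\rho\theta$ in $t$. By Lemma A.1 this degree is at least $\rho D_k(c_\rho)/d>\rho\theta$, a contradiction. □

**Proof (Theorem 2.2)** Write $\lambda=\lambda(f)$ and $Z_n=f(X_{n-1})=X_n-\xi_n$. This is a Markov chain, and

$$Z_{n+k}=\Phi_k(Z_n;\xi_n,\dots,\xi_{n+k-1}).\tag{A.1}$$

Almost surely $\|\xi_n\|=O(n)$, so it suffices to prove the result for $Z_n$. Let $\ell_n=\log(3+\|Z_n\|)$. By (A.1), for each fixed $k$, almost surely

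$$\ell_{n+k}\le\max\{1,D_k\}\,\ell_n+O(\log n).\tag{A.2}$$

Thus $\limsup n^{-1}\log\ell_n\le k^{-1}\log\max\{1,D_k\}$. Letting $k\to\infty$ gives the upper bound, and completes the proof when $\lambda\le1$.

Suppose that $\lambda>1$. Among the quotients of $f$ by invariant subspaces, choose one of least dimension with the same value of $\lambda$. Orthogonal projection does not increase norms, so it suffices to prove the lower bound for this quotient, which we rename $f$. By Lemma 2.1(ii), every non-zero invariant subspace $U$ now has $\lambda(U)=\lambda$. Parts (i) and (iii) of that lemma give

$$D_k(e)\ge\lambda^k/\kappa\qquad\text{for all }e\ne0,\ k\ge1.\tag{A.3}$$

Let $\theta$ be the largest integer less than $\lambda^k/(d\kappa)$, with $k$ so large that $\theta\ge3$. Then Lemma A.2 applies.

The Carbery–Wright inequality [7] states that a non-zero real polynomial $P$ of degree at most $q$ in a non-degenerate Gaussian vector satisfies

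$$\mathbb P\big(|P|\le\epsilon(\mathbb EP^2)^{1/2}\big)\le Cq\,\epsilon^{1/q},\tag{A.4}$$

with $C$ universal. On polynomials of degree at most $q=K^k$, the Gaussian $L^2$ norm is equivalent to the coefficient norm. Applying (A.4) to the component of $\Phi_k(z;\xi)$ with largest norm, we obtain, for $R$ large,

$$\mathbb P\big(\|Z_{n+k}\|\le\|z\|^{\theta-1}\,\big|\,Z_n=z\big)\le C_k\|z\|^{-1/q},\qquad\|z\|\ge R.$$

Enlarge $R$ so that $C_k\sum_{j\ge0}R^{-(\theta-1)^j/q}\le1/2$. Given $\|Z_n\|\ge R$, with probability at least $1/2$ we then have

$$\|Z_{n+jk}\|\ge R^{(\theta-1)^j}\qquad\text{for all }j\ge0.$$

Using (A.2), with $1,\dots,k-1$ in place of $k$, for the intermediate times, this implies the event

$$E_k=\Big\{\liminf_{n\to\infty}\frac1n\log\ell_n\ge\frac1k\log(\theta-1)\Big\}.$$

Since $f$ is not constant, the set $\{\|f\|>R\}$ is open and non-empty. So from any point of the ball of radius $R$, the chain $Z_n$ leaves that ball in one step with probability bounded below. Hence the probability of $E_k$ is bounded below, uniformly over all starting points.

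The event $E_k$ is shift invariant. By the Markov property, its conditional probability given the first $n$ steps obeys the same lower bound for every $n$. Lévy's zero–one law gives $\mathbb P(E_k)=1$. Since $k^{-1}\log(\theta-1)\to\log\lambda$ as $k\to\infty$, the lower bound follows. □
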